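# The Price of Decoupled Perturbations in Non-Stationary Stochastic Linear Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case dynamic regret of two randomized algorithms of Kim and Tewari. D-RandLinUCB shares one random confidence level among all actions, while D-LinTS perturbs the parameter estimate. Consider dimension $d$, $K$ actions, horizon $T$ and total variation $B\ge1$. Up to factors of $\log T$ and the trivial cap $T$, the optimally tuned regrets are
$$d^{5/8}B^{1/4}T^{3/4}\qquad\text{and}\qquad d^{5/8}\min\{d,\log K\}^{3/8}B^{1/4}T^{3/4},$$
respectively. Thus the factor $(\log K)^{3/8}$ separating the original upper bounds is a real cost, which no inflation, regularizer or discount factor removes. The same holds for all symmetric subGaussian perturbations with the same covariance. The exponent of $d$ improves from the original $7/8$, and the later $3/4$, to $5/8$, and no further. For large action sets, the resulting $d^{3/8}$ gap appears even when all action sets are fixed in advance.

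## 1 INTRODUCTION

A linear bandit algorithm can randomize its exploration in two ways. Linear Thompson Sampling (LinTS) adds a random vector to the least-squares estimate, and needs one linear optimization per round [2, 3, 10]. RandLinUCB draws the confidence level of LinUCB [1] at random, and needs the confidence width of every action [14]. Kim and Tewari [9] call these perturbations *decoupled* and *coupled*.

For drifting parameters, they combined both with the discounted estimator of Russac et al. [13]. They proved dynamic regret $\tilde O(d^{7/8}B^{1/4}T^{3/4})$ for the coupled algorithm and $(\log K)^{3/8}$ times more for the decoupled one. They read this as a trade-off between regret and computation. A comparison of upper bounds, however, leaves open whether the algorithms really differ.

Later work refined the upper bounds. Wang, Zhao and Zhou [15] obtained $\tilde O(d^{3/4}B^{1/4}T^{3/4})$ for discounted UCB. Werge et al. [17] analyzed posterior-based versions of both randomized algorithms. Different methods reach the rate $B^{1/3}T^{2/3}$, on fixed action sets [16] and on changing ones [8].

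Less is known from below. The general lower bound $\Omega(d^{2/3}B^{1/3}T^{2/3})$ [5] cannot distinguish the two perturbations. Zhao et al. [19] showed that a bias estimate used in earlier analyses fails. For their restarted algorithm, they left open whether the analysis or the algorithm causes the exponent $3/4$. In stationary problems, Hamidi and Bayati [7] showed that LinTS can fail without inflation. Separating the two perturbations requires a lower bound for all inflations and memory lengths at once.

### 1.1 CONTRIBUTION

In Section 2, we study both perturbations in stationary environments. The exploration cost of a decoupled perturbation carries a factor $\sqrt\kappa$, where $\kappa=\min\{d,\log_2K\}$. Shrinking the perturbation cannot compensate, because inflation much below $\sqrt d$ causes nearly linear regret.

In Section 3, we bound the cost of drift from above and below. Together with Section 2, this gives the last two rows of Table 1, which are tight in all four parameters. The lower bounds concern these two families of algorithms, not every learner.

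**Table 1: Dynamic regret with changing action sets**, for $B\ge1$ and in the range where the bounds are below $T$.

| ALGORITHM | REGRET | MATCHING LOWER BOUND |
|---|---|---|
| D-RandLinUCB [9] | $\tilde O(d^{7/8}B^{1/4}T^{3/4})$ | No |
| D-LinTS [9] | $\tilde O(d^{7/8}(\log K)^{3/8}B^{1/4}T^{3/4})$ | No |
| LB-WeightUCB [15] | $\tilde O(d^{3/4}B^{1/4}T^{3/4})$ | No |
| Misspecification reduction [8] | $\tilde O(d^{5/6}B^{1/3}T^{2/3})$ | In $B,T$ |
| **D-RandLinUCB [Corollary 10]** | $\tilde\Theta(d^{5/8}B^{1/4}T^{3/4})$ | Yes |
| **D-LinTS [Corollary 11]** | $\tilde\Theta(d^{5/8}\kappa^{3/8}B^{1/4}T^{3/4})$ | Yes |

## 2 WARM-UP: STATIONARY STOCHASTIC LINEAR BANDIT

### 2.1 PRELIMINARIES

Let $d\ge2$, $K\ge3$, $T\ge\max\{d,4\}$ and $\ell=\log T$. The standard basis of $\mathbb R^d$ is $e_0,\dots,e_{d-1}$.

In round $t$ the learner receives a set $\mathcal X_t$ of at most $K$ vectors in the unit ball, which may depend on the past. If $K=\infty$, any compact set is allowed. It picks $X_t\in\mathcal X_t$ and sees $Y_t=\langle X_t,\theta\rangle+\eta_t$. Here $\|\theta\|\le1$, and $\eta_t$ is 1-subGaussian given the past and $X_t$.

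For a given algorithm, $\mathfrak R(0)$ is the supremum of the expected regret over these environments. An environment is *oblivious* if its action sets are deterministic and its noise terms are drawn independently in advance.

The algorithms take an inflation $a\ge0$, a regularizer $\lambda\ge1$ and a discount factor $\gamma\in(0,1]$. With $w_{t,s}=\gamma^{t-1-s}$, they compute
$$W_t=\lambda I+\sum_{s<t}w_{t,s}X_sX_s^\top,\qquad \tilde W_t=\lambda I+\sum_{s<t}w_{t,s}^2X_sX_s^\top,\qquad \hat\theta_t=W_t^{-1}\sum_{s<t}w_{t,s}X_sY_s .$$
We use three derived quantities:
$$\alpha=a^2\ell+\lambda,\qquad D=\min\{T,(1-\gamma)^{-1}\},\qquad L=\min\{T,\lceil6D\ell\rceil\}.$$
Then $D\le L\le7D\ell$, and
$$\sum_{s<t}w_{t,s}\le D,\qquad \gamma^j\ge\tfrac12\ \text{ for } j\le D/2,\qquad \sum_{s<t-L}w_{t,s}\le T^{-5}.\tag{1}$$

### 2.2 RANDOMIZED EXPLORATION

Let $\Sigma_t$ be any matrix determined by the past such that
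$$W_t^{-1}\tilde W_tW_t^{-1}\preceq\Sigma_t\preceq W_t^{-1},$$
and write $\|x\|_t^2=x^\top\Sigma_tx$. The left endpoint is used in [9] and the right one in [15]. The learner maximizes one of the following over $\mathcal X_t$, breaking ties arbitrarily:
$$\textbf{Coupled: }\ \tilde f_t(x)=\langle x,\hat\theta_t\rangle+aZ_t\|x\|_t,\qquad\quad \textbf{Decoupled: }\ \tilde f_t(x)=\langle x,\hat\theta_t+a\Sigma_t^{1/2}Z_t\rangle .$$
The variable $Z_t$ is a scalar in the first case and a vector in the second. We set $\kappa=1$ in the first case and $\kappa=\min\{d,\log_2K\}$ in the second.

Write $P_t$ and $E_t$ for conditioning on the past and on $\mathcal X_t$. We assume that under $P_t$ the variable $Z_t$ is symmetric, has identity covariance, and is $\sigma_0$-subGaussian in every unit direction. Its law may depend on the past. Gaussian, Rademacher and spherical perturbations all qualify.

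D-RandLinUCB and D-LinTS are the Gaussian cases with $\Sigma_t=W_t^{-1}\tilde W_tW_t^{-1}$. Unless stated otherwise, our results cover every algorithm in both families. The positive constants $c,C,c_0,C_0,p_0$ depend only on $\sigma_0$, and $c,C$ may change from line to line.

In both families we can write $\tilde f_t(x)=\langle x,\hat\theta_t\rangle+aZ_{t,x}\|x\|_t$, where $Z_{t,x}$ is the projection of $Z_t$ on a unit vector (chosen arbitrarily if $x=0$). Put $z=2\sigma_0\sqrt\ell$ and $M_t=\sup_{x\in\mathcal X_t}|Z_{t,x}|$. The Paley–Zygmund inequality, subGaussian tails and the bound $M_t\le\|Z_t\|$ give
$$P_t(Z_{t,x}\ge\tfrac12)\ge p_0,\qquad P_t(Z_{t,x}\ge z)\le T^{-2},\qquad E_tM_t^2\le C\kappa .\tag{2}$$

**Trapped actions :** Suppose some rounds offer $\{0,x\}$. We call $x$ *trapped* if $\langle x,\hat\theta_t\rangle<-az\|x\|_t$ in each of these rounds, as long as $x$ was not chosen in an earlier one. By (2), with probability at least $1-1/T$, a trapped action is chosen in none of them.

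### 2.3 ANALYSIS

The first lemma bounds widths from below here, and bounds the bias from above in Section 3.

**Lemma 1.** *For all $x,y\in\mathbb R^d$ and all numbers $\phi_s\in[-2,2]$,*
$$\Big|x^\top W_t^{-1}\Big(\lambda y+\sum_{s<t}w_{t,s}\phi_sX_s\Big)\Big|\le\|x\|_t\bigg(1+\Big(\lambda\|y\|^2+\sum_{t-L\le s<t}\phi_s^2\Big)^{1/2}\bigg).$$

*Proof.* Let $u=W_t^{-1}x$. Then
$$\|x\|_t^2\ge u^\top\tilde W_tu=\lambda\|u\|^2+\sum_{s<t}w_{t,s}^2\langle u,X_s\rangle^2.$$
Apply Cauchy–Schwarz jointly to $\lambda\langle u,y\rangle$ and the terms with $s\ge t-L$. By (1), the older terms contribute at most $2T^{-5}\|u\|\le\|x\|_t$. ∎

Let $\nu=D/(\lambda+D)$.

**Lemma 2 (Cost of exploration).** *In some oblivious stationary environment, the expected regret is at least*
$$cT\min\Big\{1,\ \frac a\nu\sqrt{\frac{\kappa}{\lambda+L/d}}\Big\}.$$

*Proof.* We may assume $a>0$. Let $k=1$ in the coupled case and $k=\min\{d-1,\lfloor\log_2(K-1)\rfloor\}$ in the decoupled case, so that $k\ge\kappa/2$. Choose $n=\lfloor(d-1)/k\rfloor$ disjoint blocks of $k$ coordinates from $\{1,\dots,d-1\}$. Then $nk\ge d/4$. Define
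$$\omega=\frac1{3\sqrt{\lambda+L/d}},\qquad g=\min\Big\{\frac12,\ \frac{p_0a\omega\sqrt k}{8\nu}\Big\}.$$
The blocks are used in rotation. A round with block $J$ offers $0$ and the $2^k$ actions
$$x_v=\frac{v}{2\sqrt k}-ge_0,\qquad v\in\{\pm1\}^J .$$
Take $\theta=e_0$ and no noise. Every nonzero action has regret $g$. It therefore suffices to show that in each round, with probability at least $c$, some $x_v$ has $\tilde f_t(x_v)>0$.

Since $\hat\theta_t=(I-\lambda W_t^{-1})e_0$ and $W_t\preceq(\lambda+D)I$, we have $\hat\theta_{t,0}\le\nu$. For $i\ge1$, the rotation gives
$$\sum_{t-L\le s<t}X_{s,i}^2\le\frac{\lceil L/n\rceil}{4k}\le \frac Ld+1.$$
Apply Lemma 1 with $y=e_i$ and $\phi_s=X_{s,i}$. Its left side is $|x_i|$, so $\|x\|_t\ge\omega|x_i|$ for every $x$.

*Coupled case.* One of the two actions $x_v$ has estimate at least $-g\nu$, and its width is at least $\omega/2$. If $Z_t\ge1/2$, its perturbed value is at least $a\omega/4-g\nu>0$.

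*Decoupled case.* Let $\zeta=a\Sigma_t^{1/2}Z_t$ and
$$F(\vartheta)=\max_v\langle x_v,\vartheta\rangle=\frac{\|\vartheta_J\|_1}{2\sqrt k}-g\vartheta_0 .$$
The triangle inequality gives
$$F(\hat\theta_t+\zeta)+F(\hat\theta_t-\zeta)\ge\|\zeta_J\|_1/\sqrt k-2g\nu.\tag{3}$$
Put $h=a\sum_{i\in J}\|e_i\|_t\ge ak\omega$. By (2) and symmetry, $E_t\|\zeta_J\|_1\ge p_0h$. By Minkowski's inequality, $E_t\|\zeta_J\|_1^2\le h^2$. Paley–Zygmund now gives $\|\zeta_J\|_1\ge p_0h/2$ with probability at least $p_0^2/4$.

On that event the right side of (3) is positive. The two terms on the left have the same law, so $P_t(F(\hat\theta_t+\zeta)>0)\ge p_0^2/8$. ∎

One might try to offset the factor $\sqrt\kappa$ by raising $\lambda$ or lowering $a$. The next two lemmas exclude both. A failure similar to the first is proved for LinUCB with a small radius in [4].

**Lemma 3 (Large regularizer).** *If $az<\nu\sqrt\lambda/96$, then in some oblivious stationary environment the expected regret is at least $cT$.*

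*Proof.* Take $\theta=(e_0+2e_1)/3$ and no noise. The action $x=(e_1-e_0)/2$ has reward $1/6$. Offer $\{0,x\}$ in the even rounds $t>T/2$, and $\{e_0\}$ in all other rounds.

Consider such an even round, before $x$ has been chosen. By (1), the past rounds have total weight at least $D/8$, and the odd rounds carry at least half of it. So the plays of $e_0$ have total weight $n\ge D/16$. Hence
$$\langle x,\hat\theta_t\rangle=-\frac{n}{6(\lambda+n)}\le-\frac\nu{96},\qquad\|x\|_t\le\lambda^{-1/2}.$$
Thus $x$ is trapped for at least $T/8$ rounds. ∎

**Lemma 4 (Small inflation).** *Suppose $a>0$, $\alpha\le c_0d$ and $D\ge C_0\kappa d\alpha$, with $c_0$ small enough and $C_0$ large enough. Then $\mathfrak R(0)\ge cT/\ell$. For D-LinTS with $K\ge2^d$, the environment can be taken oblivious.*

The proof is in Appendix A. It aligns later actions with earlier noise, which biases one coordinate of the estimate by order $\sqrt d$ widths. This effect of adaptive designs is known from Lattimore [11]. In the oblivious version, D-LinTS produces the alignment by its own choices, an idea from Hamidi and Bayati [7]. We show that it does so for every inflation up to order $\sqrt{d/\ell}$.

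**Theorem 5 (Stationary regret).** *For every $(a,\lambda,\gamma)$,*
$$\mathfrak R(0)\ge\frac{cT}{\ell}\min\Big\{1,\sqrt{\frac{\kappa d\alpha}{D}}\Big\},$$
*and an oblivious environment witnesses this bound. If $\alpha\le c_0d$, then also $\mathfrak R(0)\ge cT/\ell$.*

*Proof.* If Lemma 3 applies, both claims hold. Otherwise $a>0$ and $(a/\nu)^2\ge c\lambda/\ell$. Since $\nu\le1$, it follows that $(a/\nu)^2\ge c\alpha/\ell$. We also have $\lambda+L/d\le8\ell\max\{\alpha,D/d\}$, so Lemma 2 gives the first claim.

The second claim follows from the first if $D<C_0\kappa d\alpha$, and from Lemma 4 otherwise. ∎

Taking $\gamma=1$ shows that Gaussian LinTS has worst-case regret at least $(c/\ell)\min\{T,d\sqrt{\kappa T}\}$ for every inflation. This matches the upper bounds in [3, 10] up to logarithms of $T$.

## 3 NON-STATIONARY STOCHASTIC LINEAR BANDIT

### 3.1 PRELIMINARIES

The parameter is now a deterministic sequence $\theta_1,\dots,\theta_T$ in the unit ball, with $\sum_{t<T}\|\theta_{t+1}-\theta_t\|\le B$. Let $x_t^\star$ be an optimal action in round $t$ and $\Delta_t(x)=\langle x_t^\star-x,\theta_t\rangle$. We write $\mathfrak R(B)$ for the supremum of $E\sum_t\Delta_t(X_t)$ over these environments. In particular, $\mathfrak R(B)\ge\mathfrak R(0)$.

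### 3.2 WEIGHTED LEAST-SQUARES ESTIMATOR

The analyses in [9, 15] add a drift bias to the regret of every round. We measure the bias in units of the width, as is usual for misspecification [12]. The perturbation then absorbs any bias below a threshold. Define
$$\beta=1+\sqrt\lambda+\sqrt{4\ell+d\log(1+T)},\qquad\delta_t=\sum_{\max\{1,t-L\}\le s<t}\|\theta_{s+1}-\theta_s\|.$$

**Lemma 6 (Estimation error).** *For each $t$, with probability at least $1-T^{-2}$,*
$$|\langle x,\hat\theta_t-\theta_t\rangle|\le(\beta+\sqrt L\,\delta_t)\|x\|_t\qquad\text{for all }x .$$

*Proof.* We have
$$W_t(\hat\theta_t-\theta_t)=\sum_{s<t}w_{t,s}\eta_sX_s-\lambda\theta_t+\sum_{s<t}w_{t,s}\langle X_s,\theta_s-\theta_t\rangle X_s .$$
By Lemma 1, the last two terms contribute at most $(1+\sqrt\lambda+\sqrt L\delta_t)\|x\|_t$. The first contributes at most $\|x\|_t\,\|\sum_sw_{t,s}\eta_sX_s\|_{\tilde W_t^{-1}}$.

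We use Theorem 1 of [1]. For predictable vectors $A_s$ and $V=\lambda I+\sum_sA_sA_s^\top$, it states that with probability at least $1-p$,
$$\Big\|\sum_s\eta_sA_s\Big\|_{V^{-1}}^2\le2\log(1/p)+\log\det(V/\lambda).$$
Take $A_s=w_{t,s}X_s$ and $p=T^{-2}$. ∎

The proof fixes $t$ first, so it needs no time-uniform discounted inequality (see [18] for the limits of those). The next lemma shows that the factor $\sqrt L$ reflects real behavior. Variation of order $\sqrt{\alpha/D}$ can hide a constant reward gap for order $D$ rounds.

**Lemma 7 (Cost of drift).** *If $B\ge1$ and $D\ge C_0\alpha$, then in some oblivious environment the expected dynamic regret is at least $c\min\{T,BD^{3/2}/\sqrt\alpha\}$.*

*Proof.* Let
$$H=\lfloor D/6\rfloor,\qquad q=\gamma^H\in[\tfrac12,1],\qquad m=64\sigma_0^2\alpha,\qquad r=\sqrt{m/H}.$$
For large $C_0$ we have $r\le1/12$. There is no noise. An epoch has three phases of $H$ rounds each:

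| Phase | Action set | Parameter |
|---|---|---|
| 1 | $\{e_0/2+re_1\}$ | $e_1/2-6re_0$ |
| 2 | $\{-qe_0/2+re_1\}$ | $e_1/2$ |
| 3 | $\{0,e_1\}$ | $e_1/2$ |

Run $N=\lfloor\min\{T/(3H),B/(12r)\}\rfloor\ge1$ epochs. Afterwards keep the parameter fixed and offer $\{0\}$. The total variation is at most $12rN\le B$.

Consider a round $t$ in some phase 3, before $e_1$ has ever been chosen. Fix the current or an earlier epoch, and let $S$ be the total weight of its phase 2. Its phase 1 has weight $qS$. This epoch contributes:

- $qSr/2-Sqr/2=0$ to the off-diagonal entry of $W_t$;
- $(1+q)Sr^2$ to $n:=(W_t)_{11}-\lambda$;
- $(1+q)Sr^2/2-3qSr^2\le-(1+q)Sr^2/2$ to $\sum_sw_{t,s}X_{s,1}Y_s$.

So $W_t$ is diagonal and $\hat\theta_{t,1}\le-n/(2(\lambda+n))$. By (1), the current epoch alone gives $n\ge Hr^2=m\ge\lambda$. Therefore $\hat\theta_{t,1}\le-1/4$, whereas $az\|e_1\|_t\le az/\sqrt m<1/4$.

Thus $e_1$ is trapped. The expected regret is at least $(1-1/T)NH/2$, which is at least the claimed bound. ∎

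### 3.3 ANALYSIS

**Theorem 8 (Upper bound).** *If $a\ge4\beta$, then*
$$\mathfrak R(B)\le C\Big(aT\sqrt{\frac{\kappa d\ell}{D}}+\frac{BL^{3/2}}{a}\Big).$$

*Proof.* Call round $t$ *regular* if the event of Lemma 6 holds and $\sqrt L\delta_t\le a/4$. This is determined before $Z_t$ is drawn. Since $\sum_t\delta_t\le LB$, the expected number of other rounds is at most $1+4BL^{3/2}/a$. Each of them costs at most 2.

In a regular round the estimation error is at most $(a/2)\|x\|_t$. Hence
$$|\tilde f_t(x)-\langle x,\theta_t\rangle|\le a(M_t+\tfrac12)\|x\|_t\qquad\text{for all }x\in\mathcal X_t.$$
We use a form of the optimism argument of [2, 3]. Draw a conditionally independent copy of $Z_t$, and mark the resulting quantities with primes. Since $\tilde f_t(X_t)\ge\tilde f_t(X_t')$,
$$\Delta_t(X_t)\le\Delta_t(X_t')+a(M_t+\tfrac12)(\|X_t\|_t+\|X_t'\|_t).\tag{4}$$

Let $O=\{Z'_{t,x_t^\star}\ge1/2\}$. On $O$ we have $\tilde f'_t(X'_t)\ge\tilde f'_t(x_t^\star)\ge\langle x_t^\star,\theta_t\rangle$, and so $\Delta_t(X_t')\le a(M'_t+\frac12)\|X'_t\|_t$. Under $P_t$, the event $O$ is independent of $X_t$ and has probability at least $p_0$. Multiply (4) by its indicator and take expectations. Cauchy–Schwarz and (2) give
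$$E_t\Delta_t(X_t)\le Ca\sqrt{\kappa\,E_t\|X_t\|_t^2}.\tag{5}$$

It remains to sum the widths, as in [13]. We have $W_{t+1}\succeq\gamma(W_t+X_tX_t^\top)$ and $\|X_t\|_t^2\le\|X_t\|^2_{W_t^{-1}}\le1$. Taking determinants and using $u\le2\log(1+u)$ on $[0,1]$,
$$\sum_t\|X_t\|_t^2\le2dT\log(1/\gamma)+2d\log(1+T).$$
For $\gamma\ge1/2$ this is at most $CdT\ell/D$. For $\gamma<1/2$ the sum obeys the same bound, because it is at most $T$ and $D<2$. Summing (5) and applying Cauchy–Schwarz finishes the proof. ∎

**Theorem 9 (Lower bound).** *For every $B\ge1$ and every $(a,\lambda,\gamma)$, some oblivious environment has expected dynamic regret at least*
$$\frac c\ell\min\Big\{T,\ T\sqrt{\frac{\kappa d\alpha}{D}}+\frac{BD^{3/2}}{\sqrt\alpha}\Big\}.$$

*Proof.* If $D<C_0\alpha$, the first claim of Theorem 5 already gives $cT/\ell$. Otherwise take the worse of the environments in that claim and in Lemma 7. ∎

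When $a\ge4\beta$ we have $a^2\ell\le\alpha\le2a^2\ell$. So Theorems 8 and 9 determine the worst-case regret of *each* such tuning, up to powers of $\ell$. To optimize over all tunings, define
$$\Psi_\kappa=\min\{T,\ d^{5/8}\kappa^{3/8}B^{1/4}T^{3/4}\}.$$

**Corollary 10 (Dynamic regret of D-RandLinUCB).** *Let $B\ge1$. For D-RandLinUCB, and every other coupled algorithm,*
$$\frac{c\,\Psi_1}{\log T}\le\inf_{a,\lambda,\gamma}\mathfrak R(B)\le C\,\Psi_1\log T .$$

**Corollary 11 (Dynamic regret of D-LinTS).** *Let $B\ge1$ and $\kappa=\min\{d,\log_2K\}$. For D-LinTS, and every other decoupled algorithm,*
$$\frac{c\,\Psi_\kappa}{\log T}\le\inf_{a,\lambda,\gamma}\mathfrak R(B)\le C\,\Psi_\kappa\log T .$$
*An oblivious environment witnesses the lower bound whenever $a^2\ge d$. For D-LinTS with $K\ge2^d$, one does so for every tuning.*

*Proof of both corollaries.* The upper bound is trivial if $\Psi_\kappa=T$. Otherwise $T/B>d^{5/2}\kappa^{3/2}$, and we take
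$$\lambda=1,\qquad a=4\beta,\qquad D=d^{3/4}\kappa^{1/4}\sqrt{T/B}\in(1,T],\qquad\gamma=1-1/D .$$
Then $a$ has order $\sqrt{d\ell}$, and both terms of Theorem 8 are at most $C\ell\Psi_\kappa$.

For the lower bound, Theorem 5 gives $cT/\ell$ if $\alpha\le c_0d$. If $\alpha>c_0d$, apply the inequality $u+v\ge u^{3/4}v^{1/4}$ in Theorem 9:
$$T\sqrt{\frac{\kappa d\alpha}D}+\frac{BD^{3/2}}{\sqrt\alpha}\ \ge\ (\kappa d)^{3/8}\alpha^{1/4}B^{1/4}T^{3/4}\ \ge\ c\,d^{5/8}\kappa^{3/8}B^{1/4}T^{3/4}.$$
Only Lemma 4 can introduce a non-oblivious environment. It is not used when $a^2\ge d$, and its environment is oblivious for D-LinTS with $K\ge2^d$. ∎

**The price of decoupling :** Decoupling multiplies the exploration cost by $\sqrt\kappa$ and leaves the drift cost unchanged. The best memory length balances the two with weights $3/4$ and $1/4$, which produces $\kappa^{3/8}$. Equivalently, decoupling acts like multiplying the variation budget by $\kappa^{3/2}$.

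For example, let $K\ge2^d$ and $T\ge d^4B$. Every tuning of D-LinTS then has an oblivious environment with regret at least $cdB^{1/4}T^{3/4}/\ell$. One tuning of D-RandLinUCB has regret at most $Cd^{5/8}B^{1/4}T^{3/4}\ell$ in all environments. This proves the $d^{3/8}$ gap that Kim and Tewari read off their upper bounds. Comparison with [8] also shows that neither algorithm is minimax optimal under any tuning.

## 4 CONCLUSION

In the guarantees for D-RandLinUCB and D-LinTS, the exponent of $d$ can be lowered to $5/8$. After that, the bounds are tight in $d$, $\log K$, $B$ and $T$, up to factors of $\log T$.

Our lower bounds use changing action sets, subGaussian perturbations, and inputs $(a,\lambda,\gamma)$ that stay fixed during the run. They do not cover meta-algorithms that retune online. Nor do they cover all oracle-efficient methods: in stationary problems, other sampling schemes reach the minimax rate with one oracle call per round [6].

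Except for D-LinTS with $K\ge2^d$, we excluded small inflations using action sets that depend on earlier noise. We do not know whether oblivious action sets suffice for this step when $\log K\ll d$.

## A PROOF OF LEMMA 4

Set $c_1=2^{-17}$ and $c_2=c_1/\sqrt{4000}$. We first fix a small absolute constant $\epsilon>0$, then put $g=c_2\sqrt\epsilon/12$, and finally choose $c_0$ small. Since $1\le\alpha\le c_0d$, both $d$ and $T\ge d$ are then as large as we need.

### A.1 CONSTRUCTION

Let $k=d-1$, $J=\{1,\dots,k\}$, $\mu=\lceil\lambda\rceil$ and $\theta=ge_0$. We treat two versions together.

- The *general version* has $A=1$ and $N=4k$.
- The *oblivious version*, for D-LinTS with $K\ge2^d$, has $A=\max\{a,1\}$ and $N=k^2$.

In both, $\mu\le k$, $A^2\le k$ and $\mu A^2\le N$. Define
$$\Gamma=\frac{2000k}{A^2},\qquad p=\sqrt{\frac kN},\qquad r=\sqrt{\frac{\epsilon\mu}{2N\Gamma}},\qquad x_v=pe_0+rv\quad(v\in\{\pm1\}^J).$$
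Then $p^2\le1/4$ and $r^2k\le1/2$, so $\|x_v\|\le1$. The following epoch is repeated until time $T$.

1. Each $e_i$, $i\in J$, is the only action for $\mu$ rounds, with independent Rademacher noise. Let $\xi=\sum_sw_{t,s}\eta_sX_s\in\mathbb R^J$, summed over this phase, where $t$ is the first round of phase 2.
2. For $N$ rounds, the general version offers only $x_{\operatorname{sign}(\xi)}$, with $\operatorname{sign}(0)=1$. The oblivious version offers all the $x_v$. Write $v_s$ for the sign vector played in round $s$.
3. For $H=\lfloor D/6\rfloor$ rounds, the action set is $\{0,e_0\}$.
4. For $L$ rounds, the action set is $\{0\}$.

Phases 2–4 have no noise. Recall that $D\ge C_0\kappa d\alpha$, and that $\kappa=d$ in the oblivious version. Hence phases 1–3 together last at most $D/2$ rounds, and during them all weights from the current epoch lie in $[1/2,1]$.

At least $\max\{1,\lfloor T/(2L)\rfloor\}\ge T/(4L)$ epochs complete phase 3. We show that in each epoch, given any past, $e_0$ is never chosen with probability at least $1/4$. The expected regret is then at least $gHT/(16L)\ge cT/\ell$.

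### A.2 THE ESTIMATOR

The $\xi_i$ are independent Rademacher sums with variances in $[\mu/4,\mu]$. Call $i$ *large* if $|\xi_i|\ge\sqrt\mu/4$. By Paley–Zygmund, each $i$ is large with probability at least $3/16$. By Chebyshev's and Markov's inequalities, with probability at least $3/4$,
$$\text{at least }k/8\text{ coordinates are large},\qquad\|\xi\|\le3\sqrt{k\mu}.$$
Condition on such a $\xi$, and define
$$\mathcal U=\{(\rho_i\xi_i)_{i\in J}:\ 1/(4\mu)\le\rho_i\le1/\mu\}.$$
Every $u\in\mathcal U$ has $\|u\|\le3\sqrt{k/\mu}$, and $|u_i|\ge1/(16\sqrt\mu)$ at large coordinates.

Fix a round $t$ in phase 2 or 3, before $e_0$ has been chosen in this epoch. Let $W^\circ$ and $\theta^\circ$ be the versions of $W_t$ and $\hat\theta_t$ that omit earlier epochs.

By (1), the omitted nonzero actions have total weight at most $T^{-5}$. Rewards are bounded by 2, so $\|\theta^\circ\|\le2T$. It follows that $\|W_t(\hat\theta_t-\theta^\circ)\|\le4T^{-4}$ and $W^\circ\preceq W_t\preceq2W^\circ$. Also $\tilde W_t\succeq W^\circ/2\succeq W_t/4$. Therefore
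$$\|\hat\theta_t-\theta^\circ\|\le1/T,\qquad\tfrac18(W^\circ)^{-1}\preceq\Sigma_t\preceq(W^\circ)^{-1}.\tag{6}$$

From now on, sums run over the rounds $s<t$ of the current phase 2, and $w_s=w_{t,s}$. Suppose that
$$\sum_sv_sv_s^\top\preceq2N\Gamma I.\tag{7}$$
Separating coordinate $0$ from $J$ gives
$$W^\circ=\begin{pmatrix}m&h^\top\\h&Q+r^2\sum_sw_sv_sv_s^\top\end{pmatrix},\qquad m=\lambda+p^2\sum_sw_s,\qquad h=pr\sum_sw_sv_s,$$
where $Q$ is diagonal with entries in $[\mu,2\mu]$. By Cauchy–Schwarz and (7),
$$hh^\top/m\preceq r^2\sum_sw_sv_sv_s^\top\preceq\epsilon\mu I.$$
So the Schur complement $S=Q+r^2\sum_sw_sv_sv_s^\top-hh^\top/m$ satisfies
$$Q\preceq S\preceq Q+\epsilon\mu I,\qquad\|S^{-1}-Q^{-1}\|\le\epsilon/\mu,\qquad\|h\|^2\le\epsilon\mu m.\tag{8}$$
Block inversion and (6) now give
$$\frac{I}{24\mu}\preceq(\Sigma_t)_{JJ}\preceq\frac I\mu,\qquad\|e_0\|_t^2\le\frac1m+\frac{h^\top S^{-1}h}{m^2}\le\frac2m.\tag{9}$$

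The normal equations read $W^\circ(\theta^\circ-\theta)=(-\lambda g,\ \rho\xi)$, where $\rho\in[1/2,1]$ is the discount accumulated since phase 2 began. Solving them,
$$\theta^\circ_J=S^{-1}\Big(\rho\xi+\frac{\lambda g}mh\Big),\qquad\theta^\circ_0=g-\frac{\lambda g+h^\top\theta^\circ_J}{m}\le g-\frac{\rho\,h^\top S^{-1}\xi}{m}.\tag{10}$$
Let $u^t=\rho Q^{-1}\xi$, which lies in $\mathcal U$. Since $\lambda\le\min\{m,\mu\}$, (8) gives $\|\lambda gS^{-1}h/m\|\le\sqrt\epsilon$. Together with (6) and (8), this yields
$$\|\rho S^{-1}\xi-u^t\|\le3\epsilon\sqrt{k/\mu},\qquad\|\hat\theta_{t,J}-u^t\|\le5\sqrt{\epsilon k/\mu}.\tag{11}$$

### A.3 ALIGNMENT

**Claim.** *With conditional probability at least $1/2$, (7) holds at the end of phase 2, and for the weights of every round of phase 3,*
$$\sum_sw_s\langle v_s,u\rangle\ge\frac{c_1Nk}{A\sqrt\mu}\qquad\text{for all }u\in\mathcal U.\tag{12}$$

*General version.* Here $\sum_sv_sv_s^\top\preceq NkI$ and $\langle v_s,u\rangle=\|u\|_1\ge k/(128\sqrt\mu)$. So the claim holds surely.

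*Oblivious version.* Consider a round $t$ of phase 2 at which (7) holds. D-LinTS takes $v_t$ to be the sign vector of a Gaussian with mean $\hat\theta_{t,J}$ and covariance $a^2(\Sigma_t)_{JJ}$. By (9), its coordinates have standard deviations $\sigma_i\in[a/\sqrt{24\mu},\,a/\sqrt\mu]$, and its correlation matrix $R$ has norm at most 24.

Let $\bar v_t=E_tv_t$. Then $\bar v_{t,i}$ has the sign of $\hat\theta_{t,i}$, and
$$\tfrac12\min\{1,|\hat\theta_{t,i}|/\sigma_i\}\le|\bar v_{t,i}|\le\min\{1,|\hat\theta_{t,i}|/\sigma_i\}.$$
By (11), $\|\hat\theta_{t,J}\|\le8\sqrt{k/\mu}$, and hence $\|\bar v_t\|\le40\sqrt k/A$.

We first bound the second moment. Expand $v_{t,i}$ in orthonormal Hermite polynomials of its standardized Gaussian coordinate, with coefficients $f_{in}$. By Schur's inequality, every entrywise power of the correlation matrix $R$ has norm at most $\|R\|$. Thus for every $y$,
$$\operatorname{Var}_t\langle y,v_t\rangle=\sum_{n\ge1}\sum_{i,j}y_if_{in}\,(R_{ij})^n\,y_jf_{jn}\le24\sum_iy_i^2\sum_{n\ge1}f_{in}^2\le24\|y\|^2 .$$
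Consequently
$$E_tv_tv_t^\top\preceq(1600k/A^2+24)I\preceq\Gamma I.\tag{13}$$

Next we bound the mean alignment. Call $i$ *bad* if $|\hat\theta_{t,i}-u^t_i|>|u_i^t|/2$. By (11), $\sum_{i\text{ bad}}\xi_i^2\le1600\epsilon k\mu$. For small $\epsilon$, at least $k/16$ coordinates are therefore large and not bad.

Each such coordinate has $|\hat\theta_{t,i}|\ge1/(32\sqrt\mu)$, and so $|\bar v_{t,i}|\ge1/(64A)$. Moreover, $\bar v_{t,i}\xi_i\ge0$ at every coordinate that is not bad. Bounding the bad coordinates by Cauchy–Schwarz, we get for all $u\in\mathcal U$
$$\langle\bar v_t,u\rangle\ge\big(2^{-14}-1600\sqrt\epsilon\big)\frac k{A\sqrt\mu}\ge\frac{2^{-15}k}{A\sqrt\mu}.\tag{14}$$

Finally we control the fluctuations. Stop the following martingale sums just after the first play that violates (7), if there is one. Use the weights of the first round of phase 3. Orthogonality of increments gives
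$$E\Big\|\sum_s(v_sv_s^\top-E_sv_sv_s^\top)\Big\|_F^2\le Nk^2=N^2,\qquad E\Big\|\sum_sw_s(v_s-\bar v_s)\Big\|^2\le Nk=\frac{N^2}k .$$
With probability at least $1/2$, the two norms are at most $2N$ and $2N/\sqrt k$.

On this event, (13) bounds the stopped sum of the $v_sv_s^\top$ by $(N\Gamma+2N)I\preceq2N\Gamma I$. So no play violates (7). During phase 3 all weights shrink by a common factor and stay at least $1/2$. By (14), the left side of (12) is then at least
$$\frac{2^{-16}Nk}{A\sqrt\mu}-\frac{6N}{\sqrt\mu}.$$
Since $k/A\ge\sqrt k$ is large, this proves the claim.

### A.4 THE OPTIMAL ACTION IS TRAPPED

Assume the event of the claim. Consider a round $t$ of phase 3 before $e_0$ has been chosen. Then $k/2\le m\le2k$.

Since $pr=A\sqrt{\epsilon\mu/4000}/N$, inequality (12) gives $h^\top u^t\ge c_2\sqrt\epsilon\,k$. By (8) and (11), for $\epsilon\le c_2/10$,
$$\rho\,h^\top S^{-1}\xi\ge c_2\sqrt\epsilon\,k-5\epsilon^{3/2}k\ge\tfrac12c_2\sqrt\epsilon\,k=6gk .$$
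Now (10) gives $\theta_0^\circ\le-2g$, and (6) gives $\hat\theta_{t,0}\le-g$. On the other hand, (9) and $a^2\ell\le c_0d$ give
$$az\|e_0\|_t\le4\sigma_0\sqrt{c_0d/k}<g$$
for small $c_0$. So $e_0$ is trapped, although its true reward is $g>0$.

The probability that $e_0$ is never chosen in the epoch is at least $\frac34\cdot\frac12\cdot(1-1/T)\ge\frac14$, as required. ∎
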